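# Aggregate Suppression by Randomized Generalization: A Counterexample and an Elementary Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized generalization aims to hide the COUNT and SUM aggregates of a hidden database by returning each tuple under several values of a mandatory attribute. The main theorem of Jin, Zhang, Mone and Das asserts a privacy guarantee for their algorithm RG-SUPPRESS on every sufficiently large database. That theorem cannot be proved at full strength, because it is false. We refute it for every integer obfuscation factor γ ≥ 2 and every confidence level in (0,1). We then give an elementary proof of a corrected guarantee against adaptive adversaries. It assumes independent uniform priors on the local counts, independent tuples, uniform generalization and bounded summands, and its query budget depends on the local counts. In this model it implies the published bound for broad aggregates, under explicit conditions on the sizes and the budget.

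## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

A hidden database is reached only through a search form. Its owner wants each tuple to be findable, but may want totals to stay secret.

*Example:* A rental agency lets visitors search by ZIP code. It does not want a competitor to learn how many of its apartments are vacant.

Jin et al. [1] partition the values of a mandatory attribute into *generalizable value sets* (GVS), such as the ZIP codes of one city. Each tuple is returned under a random subset of its GVS. Let there be $g$ GVS, the smallest of size $u$. Their main result is the following.

**CLAIM ([1, Theorem 4.2]).** *On every sufficiently large database, RG-SUPPRESS with obfuscation factor $\gamma$ has an $\langle\epsilon,\delta,wu^{2/3},1/2\rangle$-guarantee for a COUNT or SUM aggregate of value $R$ whenever*

$$\epsilon\le 2\,\mathrm{erf}^{-1}(\delta)\min\left(g\sqrt{\frac{\mathrm{var}}{w}},\ \frac{\gamma R}{\sqrt{48wg}\;u^{1/3}}\right),\tag{1}$$

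*where $\mathrm{var}$ is the variance of the aggregate across the GVS.*

A simpler proof of this statement would be desirable, but no proof exists. We show why, and then prove a corrected statement.

### 1.2 Highlights of Proposed Approach

Call the number of values that return a tuple its *degree*. RG-SUPPRESS uses only three degrees, so some cubic with no constant term equals 1 at all of them. The overlaps among three query answers give an unbiased estimate of the sum of this cubic over the tuples of a GVS. That sum is the count.

The corrected guarantee rests on one inequality. For every count in a given range, the law of the overlap statistics of a few answers is pointwise at most $1+\eta$ times one fixed Poisson law. Most local counts therefore remain spread out after the attack, and Sperner's theorem shows that their sum does too. This replaces both the workload optimization and the Gaussian step in the proof sketch of [1].

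### 1.3 Summary of Contributions

- We refute the Claim, already for $w=1$ and COUNT(\*). No other choice of randomly assigned degrees rescues it.
- We prove a guarantee with explicit constants in the *uniform model* of §2.4.
- In that model, we recover (1) for broad aggregates when $u$ and the average local count are large and $w$ obeys an explicit bound.

The positive results fall short of the Claim. They cover neither arbitrary databases nor the data-dependent rule by which [1] samples additional values.

Section 2 fixes the definitions, §3 gives the attack, §4 gives the corrected guarantee, and §5 discusses earlier work. The proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Model of Hidden Databases

The GVS are $U_1,\dots,U_g$, and $N_j$ tuples have their mandatory value in $U_j$. The other attributes of a tuple, including a key, form its *record*. Each tuple $t$ receives a subset $V(t)$ of its GVS that contains its own value.

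Every query specifies a mandatory value $v$. The *column* of $v$ is the set of records of tuples with $v\in V(t)$. As in [1, Appendix E], the top-$k$ limit is large enough that a query can return its whole column. Further predicates only filter the column.

An aggregate is $R=\sum_t\varphi(t)$, where $\varphi$ vanishes outside the selection condition. We assume that $\varphi$ is bounded and scale it so that $|\varphi|\le1$. We write $(x)_i=x(x-1)\cdots(x-i+1)$.

### 2.2 Objective of Aggregate Suppression

An adversary issues at most $q$ adaptive queries. It *wins* if it then has confidence greater than $\delta$ that $R$ lies in some interval of length $\epsilon$. An $\langle\epsilon,\delta,q,p\rangle$-guarantee says that every adversary wins with probability at most $p$. Here $\delta,p\in(0,1)$. As in [1, Appendix B], confidence means posterior probability.

Markov's inequality gives two facts.

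**(F1)** If every adversary's output interval of length $\epsilon$ contains $R$ with probability at most $\delta p$, then the guarantee holds.

**(F2)** If some adversary's output interval of length $\epsilon$ misses $R$ with probability at most $\kappa$, then it wins with probability at least $1-\kappa/(1-\delta)$.

### 2.3 Algorithm RG-SUPPRESS

Fix an integer $\gamma\ge2$. A *Prouhet–Tarry–Escott (P-T-E) pair of order* $h\ge2$ consists of multisets $A,B$ of positive integers with $|A|=b\ge1$, $|B|=\gamma b$, and

$$\sum_{d\in A}d^i=\sum_{d\in B}d^i\qquad(1\le i<h).$$

Let $\sigma$ be the common sum for $i=1$. We assume that no entry exceeds $u$. The *published pair* has order 3. Its $A$ consists of $\gamma^2+\gamma-1$ copies of $\gamma+1$. Its $B$ has one entry $\gamma^2+\gamma$, and all its other entries are 1.

Suppose that the count $N$ of a GVS lies in the *segment* $[a,\gamma a)$, where $a=Gb$ and $G$ is a power of $\gamma$. Put $\theta=(\gamma a-N)/((\gamma-1)a)$. Following [1, Appendix C.3], form a list of $N$ degrees from

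$$x=\lfloor\theta G\rfloor\text{ copies of }A,\qquad y=\lfloor(1-\theta)G\rfloor\text{ copies of }B,\qquad z\text{ leftover ones}.$$

Since $\theta G|A|+(1-\theta)G|B|=N$, we have

$$G-1\le x+y\le G,\qquad 0\le z<|A|+|B|\le2\sigma.\tag{2}$$

The degrees are assigned to the tuples uniformly at random. Each $V(t)$ is then filled to its assigned size. The *published rule* adds the values of randomly sampled tuples of the same GVS. The *uniform rule* adds uniformly random values of the GVS.

Call a database *balanced* if, within each GVS, all values occur equally often. On balanced databases the two rules coincide.

### 2.4 The Uniform Model

Posterior probabilities require a prior. In the *uniform model*:

1. The segments $[a_j,\gamma a_j)$ are public. The counts $N_j$ are independent, and each is uniform on the integers of its segment.
2. Given the counts, the tuples are independent. A tuple of $U_j$ has a uniform value in $U_j$ and, independently, a record drawn from a fixed law that may depend on $j$. Keys are almost surely distinct.
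3. Generalization uses the uniform rule.

Given the degrees, the sets $V(t)$ are thus independent uniform subsets of the prescribed sizes. The model makes explicit two assumptions used in the calculations of [1]: uniform inclusion probabilities in its Appendix C, and counts uniform on a segment in its Appendix E.

### 2.5 Running Example

Take two GVS, each of size $u\ge\max(15,\gamma^2+\gamma)$. Let $a$ be a segment endpoint for the published pair, and let

$$N_1\in[a,\gamma a),\qquad N_2\in[\gamma^2a,\gamma^3a),\qquad R=N_1+N_2.$$

Then $\mathrm{var}\ge a^2$ and $\gamma R\ge10a$. Hence, with $w=1$, every such database satisfies (1) for

$$\epsilon_0=2\,\mathrm{erf}^{-1}(\delta)\,a\,u^{-1/3}.$$

## 3. PROBLEM OF THE PUBLISHED GUARANTEE

### 3.1 Basic Idea of the Attack

One defect is immediate. In the running example, $w=2u^{1/3}$ lets the adversary query every value and learn $R$ with certainty, although the right side of (1) is positive. Restricting $w$ would remove this defect.

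A more serious one remains. The sketch in [1] asserts that fewer than $u^{2/3}$ queries are unlikely to return any tuple three times. But with $c\ge3$ queries to a GVS holding a large number $N$ of tuples, the expected number of such coincidences is of order $N(c/u)^3$. The threshold is therefore $u/N^{1/3}$, which falls as the database grows.

### 3.2 The Counterexample

Throughout this subsection, the database is either a fixed balanced one or is drawn from the uniform model conditionally on its counts.

**THEOREM 3.1.** *Apply RG-SUPPRESS with the published pair to a GVS with $u$ values and $N$ tuples. Any $c\ge3$ fixed distinct columns yield an unbiased estimate of $N$ with variance at most $C_\gamma N(u/c)^3$, where $C_\gamma$ depends only on $\gamma$.*

For example, take $\gamma=2$, and let $K_i$ count the keys common to the first $i$ columns. The estimate

$$uK_1-\tfrac7{18}(u)_2K_2+\tfrac1{18}(u)_3K_3$$

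is unbiased, because $d-\frac7{18}(d)_2+\frac1{18}(d)_3=1$ for $d=1,3,6$.

**COROLLARY 3.1.1.** *In the running example, $u^{2/3}$ queries yield an interval of length $\epsilon_0$ that misses $R$ with probability $O_{\gamma,\delta}(u^{5/3}/a)$. Hence the Claim is false for every $\gamma\ge2$ and every $\delta\in(0,1)$.*

The error bound holds for each balanced database of the example. The refutation therefore applies to the published sampling rule, under every prior on these databases.

**COROLLARY 3.1.2.** *In the running example, replace the degree lists by arbitrary lists with entries in $\{1,\dots,u\}$, still assigned at random. Fix $u$ large enough in terms of $\gamma$ and $\delta$. Then $u^{2/3}$ queries yield an interval of length $\epsilon_0$ that contains $R$ with probability tending to 1 as $a\to\infty$.*

Appendix A proves all three statements. The last shows that a better P-T-E pair is not enough. A correction must also bound the local counts from above.

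## 4. A CORRECTED GUARANTEE

### 4.1 Analysis of a Single GVS

Fix a set $C$ of $c$ values in a GVS $U$ with segment $[a,\gamma a)$. For each nonempty $S\subseteq C$, let $X(S)$ count the tuples with $V(t)\cap C=S$. Let $P_N$ be the law of the vector $X$ in the uniform model, given the count $N$.

**LEMMA 4.1.** *Use a P-T-E pair of order $h$. Suppose that $0<\eta\le1$ and*

$$c\le\frac{\eta|U|}{16\sigma(\gamma a)^{1/h}}.$$

*Then there is a probability law $Q$ such that $P_N\le(1+\eta)Q$ pointwise for every $N$ in the segment.*

The proof is in Appendix B.

### 4.2 Privacy Guarantee for All GVS

Let $m_j$ be the mean of $\varphi$ on a tuple of $U_j$. Put

$$n_0=\sum_ja_j,\qquad n_*=\gamma\max_ja_j,\qquad \ell_j=(\gamma-1)a_j|m_j|.$$

Thus $\ell_j$ measures the prior uncertainty about the contribution of $U_j$. Number the GVS so that $\ell_1\ge\dots\ge\ell_g$.

**THEOREM 4.2.** *In the uniform model, use a P-T-E pair of order $h$, and let $|\varphi|\le1$. Put*

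$$\lambda=\delta p,\qquad c_*=\frac{\lambda u}{256\,\sigma\,n_*^{1/h}}.$$

*Let $r$ be an integer with $\max(1,2\lfloor q/c_*\rfloor)\le r\le g$. Then the $\langle\epsilon,\delta,q,p\rangle$-guarantee holds whenever*

$$0\le\epsilon\le\frac{\lambda\ell_r\sqrt r}{32}-4\sqrt{\frac{\gamma n_0}{\lambda}}.\tag{3}$$

The proof is in Appendix C. For the published pair and a single GVS, $c_*$ has order $u/N^{1/3}$. Theorem 3.1 shows that this order is correct while $N\le u^3$. The constants are not optimized, and we claim nothing at the sizes tested in [1].

### 4.3 Recovering the Published Bound

Call an aggregate *$\rho$-broad* if $\sum_ja_j|m_j|\ge\rho n_0$. COUNT(\*) is 1-broad. Put

$$W=\frac{\delta u^{1/3}}{512\,\sigma\,n_*^{1/h}}.$$

**COROLLARY 4.2.1.** *In the setting of Theorem 4.2, let the aggregate be $\rho$-broad, with $\rho>0$. Let $u$ and $n_0/g$ be sufficiently large in terms of $\gamma,\delta,\rho$. Suppose that either*

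*(a) $1\le w<W$, or*

*(b) $1\le w\le gW/2$ and all $\ell_j$ are equal.*

*Then the $\langle\epsilon,\delta,wu^{2/3},1/2\rangle$-guarantee holds for all $\epsilon\le\delta\rho n_0/(256\sqrt g)$. This range contains every $\epsilon$ allowed by (1).*

For the published pair, $W$ has order $(u/n_*)^{1/3}$. Pairs of higher order allow much larger local counts.

**LEMMA 4.3.** *P-T-E pairs exist for all integers $\gamma,h\ge2$.*

Both statements are proved in Appendix D. To combine them, fix $K,\vartheta>0$ and choose $h>K/\vartheta$. For large $u$, condition (a) then holds whenever $n_*\le u^K$ and $1\le w\le u^{1/3-\vartheta}$. By §3.1, the exponent $1/3$ cannot be raised in general. The price of a higher order is larger degrees, and so less precise search results.

## 5. RELATED WORK

**Aggregate Suppression:** The algorithm, the privacy game in the form used here, and the connection with P-T-E are from [1]. Zhang, Zhang and Das [2] study suppression for keyword search. We know of no earlier correction of the Claim, and no other argument offered for it. We do not examine the separate result of [1] on RG-SIMPLE.

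**Moment Matching and Polynomial Estimators:** The closest precursor of Lemma 4.1 is the work of Raskhodnikova, Ron, Shpilka and Smith [3], who combine matching moments with Poisson approximation for the distinct elements problem. Lemma 4.3 is a multiset version of their construction of variables with proportional moments, and we do not claim it as new. Kayal et al. [4] give a construction of this kind with small entries. Our attack adapts the polynomial estimators studied by Wu and Yang [5]. The Chebyshev polynomial in Corollary 3.1.2 is used as in Linial and Nisan [6].

**Probabilistic Tools:** Inequality (6) is a special case of [7, Theorem 1], and we include a direct proof. Lemma C.1 combines Erdős's Littlewood–Offord argument [8] with the quantile splitting familiar from the Kolmogorov–Rogozin inequality. Bounding a guessing probability by a sum of maximal likelihoods, as in (7), is standard in work on min-entropy leakage.

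## 6. CONCLUSION

The published guarantee for RG-SUPPRESS fails when the local counts are large relative to the value sets. In the uniform model, a corrected guarantee follows from a pointwise Poisson bound and Sperner's theorem. It recovers the published bound under the conditions of Corollary 4.2.1. We leave open a comparable guarantee for the data-dependent sampling rule.

## REFERENCES

[1] X. Jin, N. Zhang, A. Mone, G. Das. Randomized generalization for aggregate suppression over hidden web databases. *PVLDB* 4(11), 2011.

[2] M. Zhang, N. Zhang, G. Das. Aggregate suppression for enterprise search engines. *SIGMOD*, 469–480, 2012.

[3] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39(3), 2009.

[4] C. Kayal, F. Magniez, S. Sen, D. Szabó. Quantum query lower bounds from classical moment matching. arXiv:2611.05117, 2026.

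[5] Y. Wu, P. Yang. Sample complexity of the distinct elements problem. arXiv:1612.03375.

[6] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 349–365, 1990.

[7] L. Dümbgen, J. A. Wellner. The density ratio of Poisson binomial versus Poisson distributions. arXiv:1910.03444.

[8] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 898–902, 1945.

# APPENDIX

## A. PROOF OF THEOREM 3.1 AND ITS COROLLARIES

**Proof of Theorem 3.1.** Index the tuples by their positions in the degree list $d_1,\dots,d_N$. The assignment is random, so the value $v_t$ of the tuple in position $t$ is uniform. Hence $V(t)$ is a uniform $d_t$-subset. Let $J_t$ be the number of queried columns containing this tuple. Counting ordered choices of $i$ distinct columns gives

$$\mathbb E(J_t)_i=(c)_i\,(d_t)_i/(u)_i.\tag{4}$$

For any polynomial $P(d)=\sum_{i=1}^c e_i(d)_i$, define

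$$f(J)=\sum_{i=1}^c e_i\frac{(u)_i}{(c)_i}(J)_i,\qquad \widehat N=\sum_tf(J_t).$$

Since $f(0)=0$, the adversary can compute $\widehat N$ from the keys it sees. We claim that

$$\mathbb E\widehat N=\sum_tP(d_t),\qquad \operatorname{Var}\widehat N\le2N\max_t\mathbb Ef(J_t)^2.\tag{5}$$

The mean follows from (4). In the uniform model the summands are independent, which gives the variance bound.

On a balanced database the summands are independent given the values $v_t$, which are sampled without replacement. Put $\psi_t(v)=\mathbb E[f(J_t)\mid v_t=v]-P(d_t)$. For $s\ne t$ and a uniform value $v$,

$$\operatorname{Cov}(f(J_s),f(J_t))=-\frac{\mathbb E[\psi_s(v)\psi_t(v)]}{N-1}\le\frac{\max_t\mathbb Ef(J_t)^2}{N-1}.$$

Summing the variances and covariances proves (5).

Now let $\Delta=\gamma^2+\gamma$ and take

$$P(d)=1-(1-d)\Big(1-\frac d{\gamma+1}\Big)\Big(1-\frac d\Delta\Big).$$

This cubic vanishes at 0 and equals 1 at every degree in use, so $\widehat N$ is unbiased. Since $J_t\le d_t\le\Delta$, (4) gives $\mathbb E[(J_t)_i^2]\le\Delta^{2i}(c)_i/(u)_i$. Also $(c)_i\ge(c/3)^i$ for $i\le3$. Thus

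$$\mathbb Ef(J_t)^2\le3\sum_{i=1}^3e_i^2\Delta^{2i}(3u/c)^i=O_\gamma\big((u/c)^3\big).\qquad∎$$

**Proof of Corollary 3.1.1.** Query $c=\lfloor u^{2/3}/2\rfloor$ values in each GVS. Then $c\ge3$ and $c\ge u^{2/3}/4$. The sum of the two estimates is unbiased and has variance $O_\gamma(au)$. By Chebyshev's inequality, its error exceeds $\epsilon_0/2$ with probability $O_{\gamma,\delta}(u^{5/3}/a)$. Fix $u$ and let $a\to\infty$. By (F2) the winning probability tends to 1, whereas the Claim bounds it by $1/2$. ∎

**Proof of Corollary 3.1.2.** Keep the same $c$, and let $T_c$ be the Chebyshev polynomial of degree $c$. Apply (5), which holds for any degree list, to

$$P(d)=1-T_c\Big(\frac{u+1-2d}{u-1}\Big)\Big/\,T_c\Big(\frac{u+1}{u-1}\Big).$$

We have $P(0)=0$. For $1\le d\le u$ the numerator has absolute value at most 1. The denominator is at least

$$\tfrac12\Big(\frac{\sqrt u+1}{\sqrt u-1}\Big)^c\ge\tfrac12e^{2c/\sqrt u}.$$

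Since $R<2\gamma^3a$, the total bias is at most $4\gamma^3a\exp(-u^{1/6}/2)$. This is below $\epsilon_0/4$ for large $u$. For fixed $u$ the function $f$ is bounded, so the variance is $O(a)=o(\epsilon_0^2)$. Chebyshev's inequality finishes the proof. ∎

## B. PROOF OF LEMMA 4.1

The case $c=0$ is trivial, so let $c\ge1$. For a vector $\mu$ indexed by the nonempty subsets of $C$, write $\|\mu\|$ for its $\ell^1$ norm. For $\mu\ge0$, write $\mathrm{Poi}(\mu)$ for the law of independent Poisson variables with means $\mu(S)$.

Let $\pi_d(S)=\Pr(V\cap C=S)$ for a uniform $d$-subset $V$ of $U$. Then $\|\pi_d\|\le cd/|U|$. Put

$$\alpha=\sum_{d\in A}\pi_d,\qquad\beta=\sum_{d\in B}\pi_d,\qquad\tau=\frac{\sigma c}{|U|}\le\frac{\eta}{16(\gamma a)^{1/h}}.$$

The mean of $X$ is $\mu_N=x\alpha+y\beta+z\pi_1$.

**Step 1: $\alpha$ and $\beta$ are close.** By inclusion–exclusion,

$$\pi_d(S)=\sum_{S\subseteq T\subseteq C}(-1)^{|T|-|S|}\frac{(d)_{|T|}}{(|U|)_{|T|}}.$$

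In $\alpha-\beta$, the P-T-E equations cancel all terms with $|T|<h$. There are at most $(2c)^i/i!$ pairs $(S,T)$ with $|T|=i$. Each contributes at most $\gamma b(\sigma/|U|)^i$ in absolute value. Since $2\tau\le1$ and $h\ge2$,

$$G\|\alpha-\beta\|\le\gamma a\sum_{i\ge h}\frac{(2\tau)^i}{i!}\le\gamma a(2\tau)^h\le\frac\eta{64}.$$

**Step 2: Pass to Poisson laws.** For $0<s<1$ we have, pointwise,

$$\mathrm{Bin}(n,s)\le(1-s)^{-1}\,\mathrm{Poi}(ns).\tag{6}$$

To see this for $n\ge1$, put $F(v)=\ln\frac{1-v/n}{1-s}$. At $k\le n$, the logarithm of the ratio of the two probabilities is $ns+n\ln(1-s)+\sum_{i=0}^{k-1}F(i)$. The function $F$ decreases and vanishes at $ns$, so the sum is at most

$$F(0)+\int_0^{ns}F=-\ln(1-s)-ns-n\ln(1-s).$$

This proves (6).

The tuples of degree $d$ contribute to $X$ a binomial number of independent sets, each with law $\pi_d/\|\pi_d\|$. The binomial success probability is $\|\pi_d\|$. Replacing this number by a Poisson number makes the coordinates independent Poisson variables. Apply (6) once for each distinct degree. The distinct degrees sum to at most $2\sigma+1\le3\sigma$, so

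$$P_N\le(1-3\tau)^{-1}\,\mathrm{Poi}(\mu_N).$$

**Step 3: Choose one law for all counts.** Taking the maximum coordinatewise, put

$$\bar\mu=G\max(\alpha,\beta)+2\sigma\pi_1,\qquad Q=\mathrm{Poi}(\bar\mu).$$

By (2), $\mu_N\le\bar\mu$ and

$$\|\bar\mu-\mu_N\|\le G\|\alpha-\beta\|+\|\alpha\|+\|\beta\|+2\sigma\|\pi_1\|\le\eta/64+4\tau.$$

The formula for Poisson probabilities gives $\mathrm{Poi}(\mu_N)\le e^{\|\bar\mu-\mu_N\|}Q$. Using $\tau\le\eta/16$, we conclude that

$$P_N\le\frac{e^{\eta/64+4\tau}}{1-3\tau}\,Q\le\frac{Q}{1-7\tau-\eta/64}\le\frac Q{1-\eta/2}\le(1+\eta)Q.\qquad∎$$

## C. PROOF OF THEOREM 4.2

We use Sperner's theorem: an antichain in $\{0,1\}^n$ has at most $\binom n{\lfloor n/2\rfloor}$ elements. This number is at most $2^n/\sqrt{n+1}$.

**LEMMA C.1.** *Let $Y_1,\dots,Y_k$ be independent variables in $[0,1]$ with densities at most 2. If $|b_i|\ge\ell>0$ for all $i$, then $\sum_ib_iY_i$ has a density at most $8/(\ell\sqrt k)$.*

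**Proof.** Replacing $Y_i$ by $1-Y_i$ where necessary, assume that all $b_i$ are positive. After reordering and increasing $\ell$, assume also that $b_k=\ell$.

For $i<k$, write $Y_i=F_i^{-1}((\omega_i+\chi_i)/2)$. Here $F_i^{-1}$ is the quantile function, $\omega_i$ is uniform on $(0,1)$, and $\chi_i$ is a fair bit, all independent. Raising $\chi_i$ increases $Y_i$ by at least $1/4$.

Fix the $\omega_i$. The bit vectors that put $\sum_{i<k}b_iY_i$ in a given half-open interval of length $\ell/4$ form an antichain. This partial sum therefore lies in any half-open interval of length $\ell$ with probability at most $4/\sqrt k$. Finally, $b_kY_k$ has density at most $2/\ell$, supported on an interval of length $\ell$. Convolution gives the bound. ∎

**Proof of Theorem 4.2.** By (F1), it suffices to show that any adversary's interval $I$ of length $\epsilon$ contains $R$ with probability at most $\lambda$. Note that (3) forces $\ell_r>0$.

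**Step 1: Reduce to the counts.** Take fresh independent variables $\xi_j$, uniform on $[0,1)$, and put

$$L_j=(\gamma-1)a_j,\qquad Y_j=\frac{N_j+\xi_j-a_j}{L_j},\qquad Z=\sum_jm_j\big(N_j+\xi_j-\tfrac12\big).$$

Each $Y_j$ is uniform on $[0,1)$, and $Z$ is a constant plus $\sum_j\pm\ell_jY_j$. Given the counts, $R-Z$ has mean zero and variance at most

$$\sum_j\big(N_j(1-m_j^2)+m_j^2/12\big)\le\gamma n_0.$$

With $s=2\sqrt{\gamma n_0/\lambda}$, Chebyshev's inequality gives $\Pr(|R-Z|>s)\le\lambda/4$. Let $I'$ be $I$ widened by $s$ at both ends. It remains to show that $\Pr(Z\in I')\le3\lambda/4$.

**Step 2: Handle adaptivity.** Given the counts, the GVS are independent, and the columns within each GVS are exchangeable. So the conditional law of a new column does not depend on which unused value of that GVS is chosen. We may therefore answer the $i$-th distinct value queried in a GVS with its $i$-th column in a fixed order. By induction on the queries, this preserves the joint law of the counts and the adversary's view.

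Let $c=\lfloor c_*\rfloor$. Give the adversary the first $c$ columns of every GVS for free. For $j>r$, also give it $Y_j$ and all columns of $U_j$. For $j\le r$, give it these as soon as it queries $c+1$ distinct values of $U_j$, and then call $U_j$ *opened*. At most $\lfloor q/c_*\rfloor\le r/2$ GVS are opened.

Let $X_j$ be the vector of §4.1 for the first $c$ columns of $U_j$. Given $X_j$, the records in these columns carry no information about $N_j$. Each decision to open a GVS depends only on the adversary's coins and on information it already holds. Hence, conditionally on everything it finally holds, the unopened $Y_j$ with $j\le r$ are independent, and each has its conditional law given $X_j$.

**Step 3: Most counts remain spread out.** Let $M_j$ be the maximum of the conditional density of $Y_j$ given $X_j$. Thus $M_j=L_j\max_N\Pr(N_j=N\mid X_j)\ge1$. Lemma 4.1 applies with $\eta=\lambda/16$, and Bayes' rule gives

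$$\mathbb EM_j=\sum_X\max_NP_N(X)\le(1+\eta)\sum_XQ(X)=1+\eta.\tag{7}$$

Markov's inequality for $M_j-1$ gives $\Pr(M_j>2)\le\eta$. By a second application, except with probability $4\eta=\lambda/4$, at most $r/4$ indices $j\le r$ have $M_j>2$.

Outside this exceptional event, at least $r/4$ indices $j\le r$ are unopened and have $M_j\le2$. Condition on everything the adversary holds, which fixes $I'$, and apply Lemma C.1 to these indices. The other terms of $Z$ are conditionally independent of them and cannot increase the maximum density. So $Z$ has conditional density at most $16/(\ell_r\sqrt r)$. By (3),

$$\Pr(Z\in I')\le\frac\lambda4+\frac{16(\epsilon+2s)}{\ell_r\sqrt r}\le\frac{3\lambda}4.\qquad∎$$

## D. PROOFS FOR §4.3

**Proof of Corollary 4.2.1.** Take $p=1/2$ and $q=wu^{2/3}$, so that $q/c_*=w/W$. In case (a), every $r\in\{1,\dots,g\}$ is admissible, and

$$\rho n_0\le\sum_j\ell_j\le\Big(\max_r\ell_r\sqrt r\Big)\sum_{j\le g}j^{-1/2}\le2\sqrt g\,\max_r\ell_r\sqrt r.$$

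In case (b), $r=g$ is admissible and $\ell_g\sqrt g\ge\rho n_0/\sqrt g$.

In both cases we can make the first term of (3) at least $\delta\rho n_0/(128\sqrt g)$. When $n_0/g$ is large, the subtracted term is at most half of this quantity. This gives the stated range.

Finally, $|R|\le\gamma n_0$ and $w\ge1$. The right side of (1) is therefore at most $\mathrm{erf}^{-1}(\delta)\,\gamma^2n_0/(\sqrt g\,u^{1/3})$, which lies in that range for large $u$. ∎

**Proof of Lemma 4.3.** Let $\Lambda_0,\dots,\Lambda_{h-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,h-1$. For $i\ge1$, the rational numbers $\omega_i=\Lambda_i(1/M)$ tend to 0 as the integer $M$ grows. Choose $M$ with $\sum_{i\ge1}|\omega_i|\le1/\gamma$. Interpolating $v\mapsto(Mv)^k$ at $v=1/M$ gives

$$1=\sum_{i=1}^{h-1}\omega_i(iM)^k\qquad(1\le k<h).$$

Let $D$ be a common denominator of the $\omega_i$. For each $i\ge1$, put $D|\omega_i|$ copies of $iM$ into $A'$ if $\omega_i>0$, and into $B'$ otherwise. Add $D$ ones to $B'$. The power sums of orders $1,\dots,h-1$ now agree, and $|B'|\ge D\ge\gamma|A'|$.

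Take $\gamma-1$ copies of each multiset, and add $|B'|-\gamma|A'|$ ones to both. The power sums still agree, and the sizes are $|B'|-|A'|$ and $\gamma(|B'|-|A'|)$. ∎
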